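\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sR}{\mathsf R}
\newcommand{\sT}{\mathsf T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\title{Algorithmic Stability: The Sharp Leading Constant\\ for Concentration in Hilbert Space}
\author{Claude}
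\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen-Cung and Nguyen proved that a sum of doubly centered Hilbert-valued functions of independent variables has $L_p$ norm at most $15p\|\Omega\|_F$, where $\Omega$ is the sensitivity matrix. We determine the best constant to first order. The factor $15p$ can be replaced by $p/e+O(\sqrt{p\log p})$, and by nothing smaller than $p/e-1/2$. The matching tail bound is $\exp(-(1-o(1))x)$ at level $x\|\Omega\|_F$, uniformly in the number of variables, their laws, the matrix, and the dimension. We also obtain the explicit factor $3p$ for every $p\ge2$, and the factor $5(p-1)$ when the sensitivities are controlled only in $L_p$. For uniformly $\gamma$-stable algorithms, it follows that the stability error is at most $(1+o(1))\gamma\log(1/\delta)$ with probability $1-\delta$, and the coefficient one is optimal.
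\end{abstract}

\tableofcontents

\section{Introduction}
How unlikely is it that a stable learning algorithm overfits? The order of magnitude of its generalization gap is now understood. However, the constant in front of the bound enters the exponent of the failure probability, and its value has not been determined. This paper identifies the constant for the part of the gap that is caused by data dependence.

Let $S=(Z_1,\ldots,Z_n)$ be an independent sample from a law $\mathrm P$, let $A$ be an algorithm, and let $\ell$ be a bounded loss. Write $R(w)=\E_Z\ell(w,Z)$ and $R_{\mathrm{emp}}(w)=\frac1n\sum_i\ell(w,Z_i)$. Following \citet{be}, $A$ is uniformly $\gamma$-stable if replacing one observation moves $\ell(A(S),z)$ by at most $\gamma$, whatever the sample and the test point $z$.

\subsection{High-probability bounds for the stability error}
With $\bar f(z)=\E_S\ell(A(S),z)$, define the stability error $\Delta_{\mathrm{st}}$ by
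\begin{equation}\label{eq:split}
R(A(S))-R_{\mathrm{emp}}(A(S))=\Delta_{\mathrm{st}}(S)+\underbrace{\E_Z\bar f(Z)-\frac1n\sum_{i=1}^n\bar f(Z_i)}_{\text{sampling error}}.
\end{equation}
The sampling error is an average of independent variables, for which sharp constants are classical. For the stability error, at confidence $1-\delta$, \citet{be} obtained the order $\gamma\sqrt{n\log(1/\delta)}$. This term was reduced to $\gamma\log n\log(n/\delta)$ by \citet{fv}, to $\gamma\log n\log(1/\delta)$ by \citet{bkz}, and to the optimal order $\gamma\log(1/\delta)$ by \citet{nna,nnb}. The leading coefficient in the last of these papers is $30e\approx81.5$.

\begin{question}\label{q:learn}
What is the least $c$ such that $|\Delta_{\mathrm{st}}|\le(c+o(1))\gamma\log(1/\delta)$ with probability $1-\delta$ as $\delta\to0$, uniformly over sample sizes, learning problems, and $\gamma$-stable algorithms?
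\end{question}

\subsection{The underlying concentration problem}
From now on, $Z_1,\ldots,Z_n$ are independent with arbitrary laws on measurable spaces, $\mathcal X$ is the product of these spaces, and $S_{-i}=(Z_j)_{j\ne i}$. Let $\mathcal H$ be a real separable Hilbert space with norm $|\cdot|$, and let $\|\cdot\|_p$ denote the $L_p$ norm. Let $\Omega=(\gamma_{ij})$ be a nonnegative matrix with zero diagonal and Frobenius norm $\|\Omega\|_F$. We consider measurable, Bochner-integrable functions $h_i:\mathcal X\to\mathcal H$ with
\begin{equation}\label{eq:sens}
|h_i(s)-h_i(\tilde s)|\le\gamma_{ij}\qquad\text{whenever $s,\tilde s$ differ only in a coordinate $j\ne i$.}
\end{equation}
The family is doubly centered if $\E[h_i\mid Z_i]=\E[h_i\mid S_{-i}]=0$ for all $i$. For such families, \citet[Theorem~1]{nnb} proved
\begin{equation}\label{eq:old}
\Big\|\sum_{i=1}^nh_i\Big\|_p\le15p\|\Omega\|_F\qquad(p\ge2).
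\end{equation}
Their earlier scalar result for $\gamma_{ij}=\gamma$ had the bound $16pn\gamma$ \citep{nna}. \citet{cclz} proved a Gaussian counterpart, in which the divergence of a centered vector field is bounded in $L_p$ by $48p$ times the $L_p$ Hilbert--Schmidt norm of its derivative. In each case the order $p$ is optimal, but the constant is left undetermined.

\begin{question}\label{q:const}
Let $\mathfrak c(p)$ be the least number that can replace $15p$ in~\eqref{eq:old}. Does $\mathfrak c(p)/p$ converge, and to what limit?
\end{question}

\section{Our contribution}

\subsection{Main theorem}
We assume only $\E[h_i\mid Z_i]=0$ and impose the other centering in the sum:
\[
H=\sum_{i=1}^n\big(h_i(S)-\E[h_i(S)\mid S_{-i}]\big).
\]
For a doubly centered family, $H=\sum_ih_i$. Measuring the sensitivities before this centering saves a factor of two in the applications. Throughout, $C$ is a universal constant whose value may vary.

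\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:sens} holds and that $\E[h_i\mid Z_i]=0$ for all $i$. Then, for every $p\ge2$,
\begin{gather}
\|H\|_p\le\min\Big\{3p,\ \frac pe+C\sqrt{p\log p}\Big\}\,\|\Omega\|_F,\label{eq:moment}\\
\mathbb P\Big\{|H|>\big(p+C\sqrt{p\log p}\big)\|\Omega\|_F\Big\}\le e^{-p}.\label{eq:tail}
\end{gather}
\end{theorem}

Both leading coefficients are optimal, already for real-valued doubly centered families. Indeed, the theorem and Proposition~\ref{prop:lower} answer Question~\ref{q:const}:
\[
\frac pe-\frac12\le\mathfrak c(p)\le\frac pe+C\sqrt{p\log p}.
\]
The lower bound comes from $(G^2-1)/2$, where $G$ is standard Gaussian. Thus interactions of high order, asymmetric laws, and infinite-dimensional values cannot produce a slower exponential rate than one squared Gaussian does. We do not claim that the remainder $\sqrt{p\log p}$ is optimal, and we do not compute $\mathfrak c(p)$ for fixed $p>2$.

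Part of the argument also dispenses with bounded differences. Let $S^{(j)}$ be the sample in which $Z_j$ is replaced by an independent copy.

\begin{theorem}\label{thm:unbounded}
Let $p\ge2$. Suppose that $h_i\in L_p$, that $\E[h_i\mid Z_i]=0$, and that $\|h_i(S)-h_i(S^{(j)})\|_p\le\gamma_{ij}$ for all $i\ne j$. Then $\|H\|_p\le5(p-1)\|\Omega\|_F$.
\end{theorem}

\subsection{Statistical consequences}
Corollary~\ref{cor:learn} gives, with probability at least $1-\delta$ for $\delta\le e^{-2}$,
\[
|\Delta_{\mathrm{st}}|\le\gamma\log(1/\delta)+C\gamma\sqrt{\log(1/\delta)\log\log(1/\delta)}.
\]
A linear loss attains the first term, so the answer to Question~\ref{q:learn} is $c=1$. The corollary also covers Hilbert-valued statistics, such as gradients, and stability parameters that vary between observations.

\subsection{Proof outline and organization}
\paragraph{Step 1: Pass to an entropy inequality.}
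Normalize $\|\Omega\|_F=1$. For a probability density $\phi\le e^p$ and a vector function $f$ with $|f|\le\phi$, we prove that $\E\langle H,f\rangle\le\Ent\phi+C\sqrt{p\log p}$. We average $\phi$ and $f$ until they are constant. Each averaging must change the pairing by no more than the entropy it removes, up to a small error. Two kinds of averaging are used.

\paragraph{Step 2: Cross many scales with a resolvent.}
The first is a resolvent of the product Laplacian. We analyze it by the obstacle method of \citet{oss} and \citet{cclz}, and, as in \citet{nnb}, we test the exceptional set at the four corners of a coordinate rectangle. A union bound over the corners loses too much. We show that the obstacle decomposition inherits the $L_1$ smoothness of $\phi$, which removes this loss in every coordinate in which $\phi$ is smooth.

\paragraph{Step 3: Cross few scales with noise.}
The second is independent resampling of coordinates. Pinsker's inequality gives the sharp coefficient here, as in the method of \citet{marton}. The error is a sum of conditional mutual informations. We bound it by the pinning argument of \citet{montanari} and \citet{rt}, which \citet{jkr} applied to mean-field approximation. The error grows with the number of scales crossed. Grothendieck's inequality controls the variation in the direction of $f$.

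\paragraph{Step 4: Alternate the two.}
Coordinate $i$ obstructs the resolvent estimate only at scales near its share $r_i$ of $\|\Omega\|_F^2$. We use noise near a fixed number of quantiles of the $r_i$, and resolvents in between. At most $49$ rounds are needed, whatever $n$ and $\Omega$ are.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:proof} proves both theorems. The lower bounds are in Section~\ref{sec:sharp} and the learning application is in Section~\ref{sec:learn}. Appendix~\ref{app} proves two auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Coordinate averages and averaging operators}
Let $\nu=\bigotimes_i\nu_i$ be the law of $S$, and write $(f,g)=\E\langle f(S),g(S)\rangle$. We fix $p\ge2$ and put $q=p/(p-1)$. Let $\sE_i$ be integration of coordinate $i$ against $\nu_i$, and let $\sD_i=\Id-\sE_i$ and $\cL=\sum_i\sD_i$. The $\sD_i$ are commuting orthogonal projections. The Hoeffding projections $\mathsf P_J=\prod_{i\in J}\sD_i\prod_{i\notin J}\sE_i$ sum to the identity and satisfy $\cL\mathsf P_J=|J|\mathsf P_J$; see \citet[Chapter~8]{od}.

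Take an independent copy $S'$ of $S$, and let $S^{(i)}$ and $S^{(ij)}$ take the indicated coordinates from $S'$. For $i\ne j$, we call $S,S^{(i)},S^{(j)},S^{(ij)}$ the \emph{corners}. Each has law $\nu$. Put
\[
\partial_if=f(S)-f(S^{(i)}),\qquad \partial_i\partial_jf=f(S)-f(S^{(i)})-f(S^{(j)})+f(S^{(ij)}).
\]
Expanding the inner products gives
\begin{equation}\label{eq:rect}
\tfrac14\E\langle\partial_i\partial_jf,\partial_i\partial_jg\rangle=(f,\sD_i\sD_jg),\qquad
\sum_{i\ne j}\tfrac14\E|\partial_i\partial_jg|^2\le\|\cL g\|_2^2.
\end{equation}
Jensen's inequality and the triangle inequality give $\|\sD_if\|_r\le\|\partial_if\|_r\le2\|\sD_if\|_r$ for $r\ge1$, and $\|\partial_i\sE_jf\|_1\le\|\partial_if\|_1$.

For $t\in[0,1]$ and $\tau>0$, the noise operator and the resolvent are
\[
\sT_t=\prod_i\big(t\,\Id+(1-t)\sE_i\big),\qquad
\sR_\tau=(\Id+\tau\cL)^{-1}=\frac{(\Id-\sM)^{-1}}{1+\tau n},\qquad \sM=\frac{\tau}{1+\tau n}\sum_i\sE_i.
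\]
We have $\sT_t\mathsf P_J=t^{|J|}\mathsf P_J$. Both $\sT_t$ and $\sR_\tau$ are convex combinations of products of the $\sE_i$. Hence they are positive, preserve means, and contract every $L_r$.

\subsection{Entropy}
For a probability density $\phi$ with respect to $\nu$, put $\Ent\phi=\E\phi\log\phi\ge0$. A pair $\phi,f$ is \emph{admissible} if $\phi$ is such a density, $f$ takes values in $\mathcal H$, and $|f|\le\phi\le e^p$. In that case
\begin{equation}\label{eq:adm}
\Ent\phi\le p,\qquad \|f\|_q\le\|\phi\|_\infty^{1/p}\le e.
\end{equation}
Applying $\sT_t$ or $\sR_\tau$ to both functions preserves admissibility. For a signed measure, $\|\cdot\|$ denotes the $L_1$ norm of its density. With this convention, Pinsker's inequality reads $\|\mu-\mu'\|^2\le2\KL(\mu\,\|\,\mu')$.

\subsection{Three auxiliary inequalities}
We use Grothendieck's inequality in the following form \citep[Section~2]{pisier}. There is a universal $K_G$ such that every bounded linear map $W$ from a real $L_\infty$ space to a real $L_1$ space satisfies
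\begin{equation}\label{eq:groth}
\Big\|\Big(\sum_l|Wv_l|^2\Big)^{1/2}\Big\|_1\le K_G\|W\|\,\Big\|\Big(\sum_lv_l^2\Big)^{1/2}\Big\|_\infty.
\end{equation}
The next two lemmas express the uniform convexity of $L_q$ and the uniform smoothness of $L_p$. They are variants of the martingale inequalities of \citet{rx} and \citet{rio}.

\begin{lemma}\label{lem:grad}
For bounded $f$ and $\tau>0$, we have $\sum_j\|\sD_j\sR_\tau f\|_q^2\le\frac{p-1}{4\tau}\|f\|_q^2$.
\end{lemma}

\begin{lemma}\label{lem:rio}
If $h_i\in L_p$ and $\E[h_i\mid Z_i]=0$, then $\|h_i\|_p^2\le(p-1)\sum_{j\ne i}\|\partial_jh_i\|_p^2$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main} and its extension}\label{sec:proof}
If $\Omega=0$, then $H=0$ by Lemma~\ref{lem:rio}. We therefore normalize $\|\Omega\|_F=1$. Under~\eqref{eq:sens}, for almost every value of $Z_i$ the corresponding section of $h_i$ has mean zero, and so is bounded by $\sum_j\gamma_{ij}$. We set $h_i=0$ on the other sections. This preserves~\eqref{eq:sens} and makes $h_i$ bounded.

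\subsection{Two identities}
Since $H=\sum_i\sD_ih_i$ and $\sD_i(\cL-\Id)=\sum_{j\ne i}\sD_i\sD_j$, we may define
\[
\cB(g)=(H,(\cL-\Id)g)=\sum_{i\ne j}(h_i,\sD_i\sD_jg).
\]
The definition of the resolvent gives
\begin{equation}\label{eq:idR}
(H,f)=\tau\cB(\sR_\tau f)+(1+\tau)(H,\sR_\tau f).
\end{equation}
Because $\E[h_i\mid Z_i]=0$, we have $\mathsf P_JH=0$ for $|J|\le1$. Integrating $(|J|-1)t^{|J|-2}$ on each remaining component gives, for $0<\sigma\le1$,
\begin{equation}\label{eq:idT}
(H,f)=\int_{1-\sigma}^1t^{-2}\cB(\sT_tf)\,dt+\frac{(H,\sT_{1-\sigma}f)}{1-\sigma},
\end{equation}
where the last term is absent if $\sigma=1$. Finally, Lemmas~\ref{lem:grad} and~\ref{lem:rio} yield
\begin{equation}\label{eq:first}
2|(H,\sR_1f)|\le2\sum_i\|h_i\|_p\|\sD_i\sR_1f\|_q\le(p-1)\|f\|_q.
\end{equation}

\subsection{The resolvent step}
We construct the obstacle decomposition as a divisible sandpile \citep{lp} with killing. Part~(d) below is an $L_1$ contraction of the kind studied by \citet{ct}.

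\begin{lemma}\label{lem:obstacle}
Let $\tau>0$, and let $|f|\le\phi$ with $\phi$ bounded. There are bounded functions $U_\lambda\ge0$, $\psi_\lambda\ge0$, and $f_\lambda$, for $\lambda>0$, with the following properties.
\begin{enumerate}
\item[(a)] $U_\lambda$ is nonincreasing in $\lambda$ and vanishes for $\lambda\ge\sup\phi$. Also, $\min\{\phi,\lambda\}\le\psi_\lambda\le\lambda$, and $\psi_\lambda=\lambda$ on $\{U_\lambda>0\}$.
\item[(b)] $|f_\lambda|\le\psi_\lambda$, and $\sR_\tau f=\sR_\tau f_\lambda$ on $\{U_\lambda=0\}$.
\item[(c)] $\E\psi_\lambda\le\E\min\{\sR_\tau\phi,\lambda\}$ and $\E\psi_\lambda^2\le\E[\phi^2-(\phi-\lambda)_+^2]$.
\item[(d)] $\|\partial_i\psi_\lambda\|_1\le\|\partial_i\phi\|_1$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $U\mapsto(\phi-\lambda+\sM U)_+$ preserves order and is a strict contraction in the supremum norm. Iterating it from zero gives a fixed point $U=U_\lambda$, which is continuous and nonincreasing in $\lambda$ and is zero for $\lambda\ge\sup\phi$. Set $V=\phi+\sM U$ and $\psi=\psi_\lambda=\min\{V,\lambda\}$. Then
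\[
U=(V-\lambda)_+,\qquad V=\psi+U,\qquad \phi=\psi+(\Id-\sM)U,
\]
and (a) follows.

With $0/0=0$, the map $u\mapsto(U/V)(f+\sM u)$ is a strict contraction that preserves the condition $|u|\le U$. Let $u$ be its fixed point, and put
\[
f_\lambda=f-(\Id-\sM)u=(1-U/V)(f+\sM u).
\]
Then $|f_\lambda|\le V-U=\psi$ and $\sR_\tau(f-f_\lambda)=u/(1+\tau n)$, which proves (b).

Similarly, $\sR_\tau(\phi-\psi)=U/(1+\tau n)\ge0$. Hence $\sR_\tau\psi\le\min\{\sR_\tau\phi,\lambda\}$, and taking means gives the first part of (c). Self-adjointness of $\sM$ and (a) give $\E\psi(\phi-\psi)=\E U(\lambda-\sM\psi)\ge0$. Thus $\E\psi^2\le\E[\phi^2-(\phi-\psi)^2]$, which implies the second part.

Both $\psi$ and $U$ are nondecreasing functions of $V$, so $|\partial_i\psi|+|\partial_iU|=|\partial_iV|$. Also, $\|\partial_iV\|_1\le\|\partial_i\phi\|_1+\|\partial_iU\|_1$. Cancelling $\|\partial_iU\|_1$ proves (d).
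\end{proof}

For $i\ne j$, introduce the random variables
\[
a_{ij}=\tfrac12|\partial_i\partial_jh_i|,\qquad b_{ij}=\tfrac\tau2|\partial_i\partial_j\sR_\tau f|,\qquad
M_{ij}=\sup\{\lambda:U_\lambda>0\text{ at some corner}\},
\]
with $\sup\varnothing=0$. By~\eqref{eq:rect}, part (b), and $\|\tau\cL\sR_\tau\|_{2\to2}\le1$,
\begin{gather}
\tau|(h_i,\sD_i\sD_j\sR_\tau f)|\le\E a_{ij}b_{ij},\label{eq:ab}\\
\sum_{i\ne j}\E\big[b_{ij}^2\,\mathbf 1\{U_\lambda=0\text{ at all corners}\}\big]\le\|f_\lambda\|_2^2\le\E\psi_\lambda^2.\label{eq:energy}
\end{gather}
We will apply Cauchy--Schwarz to~\eqref{eq:ab} with the weights $M_{ij}$.

\begin{lemma}\label{lem:weights}
Let $\phi\ge|f|$ be a bounded probability density, and put $\Lambda=\Ent\phi-\Ent\sR_\tau\phi+\log5$. Then
\begin{equation}\label{eq:crude}
\sum_{i\ne j}\E\frac{b_{ij}^2}{M_{ij}}\le\frac65\Lambda+\frac25,\qquad \E a_{ij}^2M_{ij}\le5\gamma_{ij}^2\Lambda.
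\end{equation}
If $\phi\le e^p$, then also
\begin{equation}\label{eq:fine}
\E a_{ij}^2M_{ij}\le\gamma_{ij}^2\Big(\frac58\Lambda+1+10p\big(\|\partial_i\phi\|_1+\|\partial_j\phi\|_1\big)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Put $m_\lambda=\min\{\phi,\lambda/5\}$ and $\chi_\lambda=\psi_\lambda-m_\lambda\ge0$. For $N\ge x\ge0$, we have $\int_0^N\min\{x,\lambda\}\,d\lambda/\lambda=x(1+\log N-\log x)$. Apply this to $\sR_\tau\phi$ and, after rescaling $\lambda$, to $\phi$. Both have mean one, so part (c) gives
\begin{equation}\label{eq:chi}
\int_0^\infty\E\chi_\lambda\,\frac{d\lambda}\lambda\le\Lambda.
\end{equation}
Next, $\psi_\lambda^2=\chi_\lambda(\psi_\lambda+m_\lambda)+m_\lambda^2\le\frac65\lambda\chi_\lambda+m_\lambda^2$, and $\int_0^\infty m_\lambda^2\lambda^{-2}d\lambda=2\phi/5$. Since $1/M_{ij}=\int_{M_{ij}}^\infty\lambda^{-2}d\lambda$, integrating~\eqref{eq:energy} against $\lambda^{-2}d\lambda$ proves the first bound in~\eqref{eq:crude}. In particular, $b_{ij}=0$ almost surely on $\{M_{ij}=0\}$, where the ratio is read as zero.

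Let $\chi_\lambda^*$ be the maximum of $\chi_\lambda$ over the corners. If $\lambda<M_{ij}$, then $\chi_\lambda^*\ge4\lambda/5$ by (a). Hence $M_{ij}\le\frac54\int_0^\infty\chi_\lambda^*\,d\lambda/\lambda$. Since $a_{ij}\le\gamma_{ij}$ and $\E\chi_\lambda^*\le4\E\chi_\lambda$, the second bound in~\eqref{eq:crude} follows from~\eqref{eq:chi}.

If $\phi\le e^p$, the same reasoning gives $M_{ij}\le1+\frac54\int_1^{e^p}\chi_\lambda^*\,d\lambda/\lambda$. Given all variables except $Z_i$ and $Z_i'$, the vector $\partial_i\partial_jh_i$ is the difference of two independent copies of a vector of norm at most $\gamma_{ij}$. Thus the conditional mean of $a_{ij}^2$ is at most $\gamma_{ij}^2/2$. Now bound $\chi_\lambda^*$ by $\sE_i\sE_j\chi_\lambda$ plus the sum of $|\chi_\lambda-\sE_i\sE_j\chi_\lambda|$ over the corners. This gives
\[
\E a_{ij}^2\chi_\lambda^*\le\tfrac12\gamma_{ij}^2\E\chi_\lambda+4\gamma_{ij}^2\big(\|\partial_i\chi_\lambda\|_1+\|\partial_j\chi_\lambda\|_1\big).
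\]
By (d) and $|\partial_im_\lambda|\le|\partial_i\phi|$, we have $\|\partial_i\chi_\lambda\|_1\le2\|\partial_i\phi\|_1$. Integrating over $[1,e^p]$ proves~\eqref{eq:fine}.
\end{proof}

The bounds~\eqref{eq:crude} already give the explicit part of the theorem.

\begin{lemma}\label{lem:three}
We have $\|H\|_p\le3p$.
\end{lemma}
\begin{proof}
Take $\tau=1$ and $H'=H-2\sR_1H$. For every bounded density $\phi\ge|f|$, equations~\eqref{eq:idR}, \eqref{eq:ab}, and~\eqref{eq:crude} give
\[
(H',f)=\cB(\sR_1f)\le\sqrt{6\Lambda(\Lambda+1/3)}\le\sqrt6\,(\Lambda+1/6)\le\sqrt6\,(\Ent\phi+1.78).
\]
Choose $\phi$ proportional to $\exp(|H'|/\sqrt6)$, and $f=\phi H'/|H'|$. The inequality becomes $\E\exp(|H'|/\sqrt6)\le e^{1.78}$. Since $x^p\le(p/e)^pe^x$, we obtain $\|H'\|_p\le0.91\,p\,e^{1.78/p}$. By~\eqref{eq:first} and duality, $\|H-H'\|_p\le p-1$. Finally, the convex function $0.91e^{1.78x}+1-x$ is below $3$ at both ends of $[0,1/2]$, and therefore at $x=1/p$.
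\end{proof}

To reach the coefficient one, we sort the coordinates by their weights
\[
r_i=\frac12\sum_j(\gamma_{ij}^2+\gamma_{ji}^2),\qquad \sum_ir_i=1.
\]

\begin{lemma}\label{lem:resolvent}
Let $\phi,f$ be admissible, let $0\le\rho\le\rho'$, and let $0<\tau\le\rho'$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_{i:\,\rho<r_i<\rho'}r_i\le\frac1{48},\qquad \sum_{i:\,r_i\le\rho}r_i\|\partial_i\phi\|_1\le\frac3p.
\end{equation}
Then $\tau\cB(\sR_\tau f)\le\Ent\phi-\Ent\sR_\tau\phi+C\sqrt p$.
\end{lemma}
\begin{proof}
Call $i$ heavy if $r_i\ge\rho'$. There are at most $1/\tau$ heavy indices. Since $|\sD_i\sD_jh_i|\le2\gamma_{ij}$,
\[
|(h_i,\sD_i\sD_j\sR_\tau f)|\le2\gamma_{ij}\min\{\|\sD_i\sR_\tau f\|_q,\|\sD_j\sR_\tau f\|_q\}.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:grad}, and~\eqref{eq:adm}, the pairs containing a heavy index contribute at most
\[
4\tau\cdot\tau^{-1/2}\Big(\sum_j\|\sD_j\sR_\tau f\|_q^2\Big)^{1/2}\le2e\sqrt p
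\]
to $\tau\cB(\sR_\tau f)$.

Let $\sum'$ run over the other pairs. Those with $\max\{r_i,r_j\}>\rho$ have total squared sensitivity at most $1/24$, and we use~\eqref{eq:crude} for them. For those with $r_i,r_j\le\rho$, we use~\eqref{eq:fine}. By~\eqref{eq:hyp},
\[
\sideset{}{'}\sum\E a_{ij}^2M_{ij}\le\Big(\frac5{24}+\frac58\Big)\Lambda+1+60=\frac56\Lambda+61.
\]
Hence $\sum'\E a_{ij}b_{ij}\le(\frac56\Lambda+61)^{1/2}(\frac65\Lambda+\frac25)^{1/2}\le\Lambda+C$, and~\eqref{eq:ab} completes the proof.
\end{proof}

\subsection{The noise step}

\begin{lemma}\label{lem:noise}
Let $\phi,f$ be admissible, and let $0<\sigma_0\le\sigma\le1$. Then
\begin{gather}
\sum_i\|\partial_i\sT_{1-\sigma}\phi\|_1^2\le8p/\sigma,\label{eq:smooth}\\
\int_{1-\sigma}^{1-\sigma_0}t^{-2}\cB(\sT_tf)\,dt\le\Ent\phi-\Ent\sT_{1-\sigma}\phi+C\sqrt{p\log(e\sigma/\sigma_0)}.\label{eq:noise}
\end{gather}
\end{lemma}
\begin{proof}
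\emph{Entropy of a random subsample.}
Let $X$ have law $\phi\,d\nu$. For $A\subseteq[n]$, write $g_A=\prod_{l\notin A}\sE_lg$, so that $\phi_A$ is the density of $X_A$. Let $A_t$ be a random set, independent of $X$, that contains each index independently with probability $t$. Define
\[
k(t)=\E\Ent\phi_{A_t},\qquad e_i(t)=\E\big[\Ent\phi_{A_t\cup\{i\}}-\Ent\phi_{A_t\setminus\{i\}}\big]\ge0.
\]
For a pair $i\ne j$, put $B=A_t\setminus\{i,j\}$. Let $\mu_{ij}$ be the conditional law of $(X_i,X_j)$ given $B$ and $X_B$, and let $\mu_i,\mu_j$ be its marginals. Set $c_{ij}(t)=\E\KL(\mu_{ij}\,\|\,\mu_i\otimes\mu_j)\ge0$. By the chain rule, $c_{ij}$ is the mean of
\[
\Ent\phi_{B\cup\{i,j\}}-\Ent\phi_{B\cup\{i\}}-\Ent\phi_{B\cup\{j\}}+\Ent\phi_B.
\]
Differentiating the polynomial $k$, and splitting $e_i$ according to whether $j\in A_t$, we find
\begin{equation}\label{eq:deriv}
k'=\sum_ie_i,\qquad k''=\sum_{i\ne j}c_{ij},\qquad \E\KL(\mu_i\,\|\,\nu_i)=e_i-tc_{ij}.
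\end{equation}
Thus $k$ is nondecreasing and convex, with $k(0)=0$ and $k(1)=\Ent\phi\le p$. It follows that $k'(1-\sigma)\le p/\sigma$ and $\int_0^1(1-t)k''\,dt\le p$. Moreover, $\sT_t\phi$ is the average of $\phi_{A_t}$, so $k(t)\ge\Ent\sT_t\phi$. With $I=[1-\sigma,1-\sigma_0]$, these facts and Cauchy--Schwarz give
\begin{equation}\label{eq:ints}
\int_Ik'\,dt\le\Ent\phi-\Ent\sT_{1-\sigma}\phi,\qquad \int_I\sqrt{k''}\,dt\le\sqrt{p\log(\sigma/\sigma_0)}.
\end{equation}
By Pinsker's inequality, $\|\partial_i\sT_t\phi\|_1\le2\E\|\sD_i\phi_{A_t\cup\{i\}}\|_1\le2\sqrt{2e_i(t)}$. This proves~\eqref{eq:smooth}.

\medskip\noindent\emph{The main term.}
Write $f=\phi v$ with $|v|\le1$, and put $\kappa_{ij}=\sD_i\sD_j(h_i)_{B\cup\{i,j\}}$. Since $\sD_i(t\,\Id+(1-t)\sE_i)=t\sD_i$,
\begin{equation}\label{eq:rep}
t^{-2}\cB(\sT_tf)=\sum_{i\ne j}\E\langle\kappa_{ij}(X),v(X)\rangle.
\end{equation}
We split $v=v^B+(v-v^B)$, where $v^B=\E[v(X)\mid B,X_B]$.

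Fix $B$ and $X_B$. As a function of coordinates $i,j$, the kernel $\kappa_{ij}$ is centered under each of $\nu_i$ and $\nu_j$. Both its values and its mixed differences have norm at most $2\gamma_{ij}$. The measure $\mu_i-\nu_i$ equals $\frac12\|\mu_i-\nu_i\|$ times a difference of probability measures, and likewise for $j$. Therefore
\begin{align*}
\Big|\int\kappa_{ij}\,d\mu_{ij}\Big|
&\le\Big|\int\kappa_{ij}\,d\big[(\mu_i-\nu_i)\otimes(\mu_j-\nu_j)\big]\Big|+2\gamma_{ij}\|\mu_{ij}-\mu_i\otimes\mu_j\|\\
&\le\tfrac12\gamma_{ij}\|\mu_i-\nu_i\|\,\|\mu_j-\nu_j\|+2\gamma_{ij}\|\mu_{ij}-\mu_i\otimes\mu_j\|.
\end{align*}
We now use $|v^B|\le1$, Pinsker's inequality, \eqref{eq:deriv}, and $\|\Omega\|_F=1$ to obtain
\begin{equation}\label{eq:mainterm}
\sum_{i\ne j}\E\langle\kappa_{ij}(X),v^B\rangle\le\sum_{i\ne j}\gamma_{ij}\big(\sqrt{e_ie_j}+3\sqrt{c_{ij}}\big)\le k'+3\sqrt{k''}.
\end{equation}

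\medskip\noindent\emph{Variation of the direction.}
Define the linear operators $W_{ij}^Bv=\sD_i\sD_j\big(\phi(v-v^B)\big)_{B\cup\{i,j\}}$. The contribution of $v-v^B$ to the integral of~\eqref{eq:rep} is at most $2N(v)$, where
\[
N(v)=\int_I\sum_{i\ne j}\gamma_{ij}\,\E\|W_{ij}^Bv\|_{L_1(\nu)}\,dt.
\]
This is the $L_1$ norm of a linear image of $v$, on a weighted union of copies of $\mathcal X$ indexed by $(i,j,B)$. Apply~\eqref{eq:groth} to the coordinates of $v$ in an orthonormal basis. At the price of a factor $K_G$, it suffices to bound $N(v)$ for \emph{real-valued} $v$ with $|v|\le1$.

For such $v$, let $Y\in\{-1,1\}$ satisfy $\E[Y\mid X]=v(X)$, with $(X,Y)$ independent of $A_t$. Let $\tilde\mu_{ij},\tilde\mu_i,\tilde\mu_j$ be the conditional laws given $Y$ as well. Let $\tilde k,\tilde e_i,\tilde c_{ij}$ be the quantities above for the law of $X$ given $Y$, averaged over $Y$. They also satisfy~\eqref{eq:deriv}. The difference $y_i=\tilde e_i-e_i$ is a conditional mutual information, so it is nonnegative. Since $\tilde k(1)-k(1)$ is the mutual information of $X$ and $Y$,
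\begin{equation}\label{eq:bit}
\int_0^1\sum_iy_i\,dt=\tilde k(1)-k(1)\le\log2,\qquad \tilde k(1)\le2p.
\end{equation}
By the chain rule and~\eqref{eq:deriv},
\begin{equation}\label{eq:yi}
\E\KL(\tilde\mu_i\,\|\,\mu_i)=\E\KL(\tilde\mu_i\,\|\,\nu_i)-\E\KL(\mu_i\,\|\,\nu_i)\le y_i+c_{ij}.
\end{equation}

Identify measures in coordinates $i,j$ with their densities against $\nu_i\otimes\nu_j$. Given $B$ and $X_B$, we have
\[
\frac{\big(\phi(v-v^B)\big)_{B\cup\{i,j\}}}{\phi_B}
=\E\big[(Y-v^B)\tilde\mu_{ij}\bigm|B,X_B\big]
=\E\big[(Y-v^B)(\tilde\mu_{ij}-\mu_i\otimes\mu_j)\bigm|B,X_B\big],
\]
because $Y-v^B$ has conditional mean zero. Furthermore,
\begin{align*}
\sD_i\sD_j(\tilde\mu_{ij}-\mu_i\otimes\mu_j)={}&\sD_i\sD_j(\tilde\mu_{ij}-\tilde\mu_i\otimes\tilde\mu_j)\\
&+(\tilde\mu_i-\mu_i)\otimes(\tilde\mu_j-\nu_j)+(\mu_i-\nu_i)\otimes(\tilde\mu_j-\mu_j).
\end{align*}
Here $|Y-v^B|\le2$, the operator $\sD_i\sD_j$ has $L_1$ norm at most $4$, and two probability measures are at distance at most $2$. Pinsker's inequality, Cauchy--Schwarz, and~\eqref{eq:yi} therefore give
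\begin{align*}
\E\|W_{ij}^Bv\|_1
&\le C\Big(\sqrt{\tilde c_{ij}}+\sqrt{(y_i+c_{ij})\min\{\tilde e_j,1\}}+\sqrt{(y_j+c_{ij})\min\{\tilde e_i,1\}}\Big)\\
&\le C\Big(\sqrt{\tilde c_{ij}}+\sqrt{c_{ij}}+\sqrt{y_i\tilde e_j}+\sqrt{y_j\tilde e_i}\Big).
\end{align*}
Multiply by $\gamma_{ij}$ and sum. By~\eqref{eq:bit}, and the second bound in~\eqref{eq:ints} for $k$ and its analogue for $\tilde k$,
\[
N(v)\le C\int_I\Big(\sqrt{\tilde k''}+\sqrt{k''}+\sqrt{(\tilde k'-k')\tilde k'}\Big)\,dt\le C\sqrt{p\log(e\sigma/\sigma_0)}.
\]
Together with~\eqref{eq:ints}--\eqref{eq:mainterm}, this proves~\eqref{eq:noise}.
\end{proof}

\subsection{Alternating the two steps}
\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:main}}]
We claim that every admissible pair satisfies
\begin{equation}\label{eq:goal}
(H,f)\le\Ent\phi+C\sqrt{p\log p}.
\end{equation}

\medskip\noindent\emph{Choice of scales.}
Set $\rho_0=0$ and $\rho_{49}=1$. For $1\le m\le48$, let $\rho_m$ be the least $\rho$ with $\sum_{i:\,r_i\le\rho}r_i\ge m/48$. Then $0<\rho_1\le\dots\le\rho_{49}$, and the first condition in~\eqref{eq:hyp} holds for each pair $(\rho,\rho')=(\rho_{m-1},\rho_m)$. Put
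\[
\tau_m=\min\{\rho_m,1/p\},\qquad
\sigma_m=\begin{cases}p^3\rho_m,&\rho_m\le p^{-4},\\ 1,&\rho_m>p^{-4}.\end{cases}
\]
In both cases $\tau_m\le\sigma_m\le p^4\tau_m$. Starting from $\phi_0=\phi$ and $f_0=f$, define
\[
\bar\phi_m=\sR_{\tau_m}\phi_{m-1},\quad \bar f_m=\sR_{\tau_m}f_{m-1},\qquad
\phi_m=\sT_{1-\sigma_m}\bar\phi_m,\quad f_m=\sT_{1-\sigma_m}\bar f_m.
\]
We stop at the first $m$ with $\sigma_m=1$, which is at most $49$. All these pairs are admissible. The last $f_m$ is constant, and so is orthogonal to $H$.

The second condition in~\eqref{eq:hyp} holds for $\phi_0$ and $\rho_0$, because the sum is zero. For $m\ge1$, Cauchy--Schwarz and~\eqref{eq:smooth} give
\[
\sum_{i:\,r_i\le\rho_m}r_i\|\partial_i\phi_m\|_1\le\sqrt{\rho_m}\,\sqrt{8p/\sigma_m}\le\frac3p
\]
whenever the process continues. Hence Lemma~\ref{lem:resolvent} applies in every round.

\medskip\noindent\emph{One round.}
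By Lemma~\ref{lem:three} and~\eqref{eq:adm}, the pairings of $H$ with $f_m$ and $\bar f_m$ are at most $3ep$ in absolute value. Since $\tau_m\le1/p$, identity~\eqref{eq:idR} and Lemma~\ref{lem:resolvent} give
\begin{equation}\label{eq:half1}
(H,f_{m-1})-(H,\bar f_m)\le\Ent\phi_{m-1}-\Ent\bar\phi_m+C\sqrt p.
\end{equation}
Next apply~\eqref{eq:idT} to $\bar f_m$ with $\sigma=\sigma_m$. Either $\sigma_m\le1/p$ or $\sigma_m=1$, so its last term differs from $(H,f_m)$ by at most $C$. We split the integral at $1-\tau_m/p$. Since $\tau_m(\cL-\Id)\bar f_m=f_{m-1}-(1+\tau_m)\bar f_m$,
\[
|\cB(\sT_t\bar f_m)|\le\|H\|_p\|(\cL-\Id)\bar f_m\|_q\le9ep/\tau_m.
\]
Thus the interval $[1-\tau_m/p,1]\subseteq[3/4,1]$ contributes at most $C$. On the rest we use~\eqref{eq:noise} with $\sigma_0=\tau_m/p$, for which $\sigma_m/\sigma_0\le p^5$. We obtain
\begin{equation}\label{eq:half2}
(H,\bar f_m)-(H,f_m)\le\Ent\bar\phi_m-\Ent\phi_m+C\sqrt{p\log p}.
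\end{equation}
Summing~\eqref{eq:half1} and~\eqref{eq:half2} over at most $49$ rounds proves~\eqref{eq:goal}.

\medskip\noindent\emph{Tails and moments.}
Let $E=\{|H|>p+C\sqrt{p\log p}\}$, with the constant of~\eqref{eq:goal}. If $\nu(E)>e^{-p}$, then $\phi=\mathbf 1_E/\nu(E)$ and $f=\phi H/|H|$ are admissible and violate~\eqref{eq:goal}. This proves~\eqref{eq:tail}.

Since~\eqref{eq:tail} holds for every $p\ge2$, the variable $|H|$ is stochastically dominated by $\xi+C\sqrt{\xi\log\xi}$, where $\xi-2$ is standard exponential. By Stirling's formula,
\[
\|\xi\|_p\le2+\Gamma(p+1)^{1/p}\le p/e+C\log p.
\]
The inequality $\log\xi\le\log p+\xi/p$ gives $\|\log\xi\|_p\le C\log p$. Hence $\|\sqrt{\xi\log\xi}\|_p\le C\sqrt{p\log p}$ by Cauchy--Schwarz. With Lemma~\ref{lem:three}, this proves~\eqref{eq:moment}.
\end{proof}

\subsection{Unbounded sensitivities}
\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:unbounded}}]
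Equations~\eqref{eq:idR}, \eqref{eq:first}, \eqref{eq:ab}, and~\eqref{eq:energy} remain valid, and now $\|a_{ij}\|_p\le\gamma_{ij}$. Take $\tau=1$, a bounded $f$, and $\phi=|f|$. By duality, it suffices to show that
\begin{equation}\label{eq:bq}
\sum_{i\ne j}\gamma_{ij}\|b_{ij}\|_q\le4(p-1)\|f\|_q.
\end{equation}
For $p=2$ this follows from~\eqref{eq:rect}, so let $p>2$. Combining~\eqref{eq:energy}, a union bound over the corners, and parts (a) and (c) of Lemma~\ref{lem:obstacle}, we get
\[
\sum_{i\ne j}\E\min\{b_{ij},\gamma_{ij}\lambda/2\}^2\le\E\psi_\lambda^2+\lambda^2\nu\{U_\lambda>0\}\le2\E\big[\phi^2-(\phi-\lambda)_+^2\big].
\]
Integrate against $\lambda^{q-3}d\lambda$, using
\begin{align*}
\int_0^\infty\min\{y,\gamma\lambda/2\}^2\lambda^{q-3}d\lambda&=\frac{2(\gamma/2)^{2-q}y^q}{q(2-q)},\\
\int_0^\infty\big[y^2-(y-\lambda)_+^2\big]\lambda^{q-3}d\lambda&=\frac{2y^q}{q(q-1)(2-q)}.
\end{align*}
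The result is $\sum_{i\ne j}\gamma_{ij}^{2-q}\|b_{ij}\|_q^q\le4(p-1)\|f\|_q^q$. Since $\sum\gamma_{ij}^2=1$, H\"older's inequality bounds the left side of~\eqref{eq:bq} by the $q$th root of this sum.
\end{proof}

\section{Sharpness of the constants}\label{sec:sharp}
We use the quadratic Rademacher family considered by \citet[Proposition~9]{bkz} and \citet{nnb}. For independent uniform signs $\varepsilon_i$ and $\gamma>0$, let
\[
h_i=\frac\gamma2\varepsilon_i\sum_{j\ne i}\varepsilon_j,\qquad
H_n=\sum_ih_i=\frac\gamma2(\Sigma_n^2-n),\qquad \Sigma_n=\sum_i\varepsilon_i.
\]
This family is doubly centered, and $\|\Omega\|_F=\gamma\sqrt{n(n-1)}$.

\begin{proposition}\label{prop:lower}
For every $p\ge2$, we have $\mathfrak c(p)\ge p/e-1/2$. Moreover,
\[
\lim_{n\to\infty}\mathbb P\{H_n>x\|\Omega\|_F\}=e^{-x-O(\log x)}\qquad(x\to\infty).
\]
\end{proposition}
\begin{proof}
By the central limit theorem, $H_n/\|\Omega\|_F$ converges in law to $(G^2-1)/2$. The tail statement follows from the Gaussian tail asymptotics. By Fatou's lemma,
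\[
\mathfrak c(p)\ge\tfrac12\|G^2\|_p-\tfrac12=\big(\Gamma(p+\tfrac12)/\sqrt\pi\big)^{1/p}-\tfrac12.
\]
Stirling's lower bound and $(1+\frac1{2p})^p\ge\frac32$ give $\Gamma(p+\frac12)\ge\sqrt{2\pi/e}\,(p+\frac12)^pe^{-p}\ge\sqrt\pi\,(p/e)^p$.
\end{proof}

Let $\mathfrak R_{n,p}(\gamma)$ be the supremum of $\|\sum_ih_i\|_p$ over doubly centered families of $n$ functions with all $\gamma_{ij}\le\gamma$. For $2\le p\le n$, \citet{nnb} place $\mathfrak R_{n,p}(\gamma)/(\gamma np)$ between $1/(9e^2)$ and $15$.

\begin{corollary}
If $p\to\infty$ and $p/n\to0$, then $\mathfrak R_{n,p}(\gamma)/(\gamma np)\to1/e$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives the upper bound. In this regime, the moderate deviation principle \citep[Theorem~3.7.1]{dz} gives $\mathbb P\{\Sigma_n\ge\sqrt{2pn}\}=e^{-(1+o(1))p}$. Hence $\|H_n\|_p\ge\gamma n(p-\frac12)e^{-1-o(1)}$.
\end{proof}

\begin{remark}
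Signs are not extremal for a prescribed matrix. If $\gamma_{12}=1$ is the only nonzero entry, the sign example $h_1=\varepsilon_1\varepsilon_2/2$ has norm $1/2$. In contrast, for a Bernoulli variable $\zeta_2$ with mean $1/p$, the function $h_1=\varepsilon_1(\zeta_2-1/p)$ has $L_p$ norm tending to $1$. A comparison with signs that holds for every matrix must therefore lose a factor of at least two, and cannot yield Theorem~\ref{thm:main}.
\end{remark}

\section{Applications to statistical learning}\label{sec:learn}
Let $S\sim\mathrm P^n$, and let $F(s,z)$ be a bounded measurable $\mathcal H$-valued function of a sample and a test point. Suppose that replacing observation $j$ changes $F(s,z)$ by at most $\gamma_j$. Put $\gamma_{\mathrm{rms}}=(\frac1n\sum_j\gamma_j^2)^{1/2}$ and $F_0(s,z)=F(s,z)-\E_SF(S,z)$, and define
\[
\Delta_{\mathrm{st}}(S)=\E_ZF_0(S,Z)-\frac1n\sum_{i=1}^nF_0(S,Z_i).
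\]
For $F(s,z)=\ell(A(s),z)$, this is the stability error in~\eqref{eq:split}. One may also take $F$ to be a gradient or, as in \citet{nnb}, a square-integrable function of the seed of a randomized algorithm.

\begin{corollary}\label{cor:learn}
For every $p\ge2$, with probability at least $1-e^{-p}$,
\[
|\Delta_{\mathrm{st}}(S)|\le\gamma_{\mathrm{rms}}\big(p+C\sqrt{p\log p}\big).
\]
The coefficient of $\gamma_{\mathrm{rms}}\,p$ cannot be decreased, even for scalar losses.
\end{corollary}
\begin{proof}
Set $h_i(S)=-\E_{Z_i'}F_0(S^{(i)},Z_i)$. Then $\E[h_i\mid Z_i]=0$, and~\eqref{eq:sens} holds with $\gamma_{ij}=\gamma_j$. Hence $\|\Omega\|_F\le n\gamma_{\mathrm{rms}}$. As in the reduction of \citet[Lemma~7]{bkz}, stability gives $|n\Delta_{\mathrm{st}}-H|\le2\sum_i\gamma_i\le2n\gamma_{\mathrm{rms}}$. The bound now follows from~\eqref{eq:tail}.

For optimality, let the observations be uniform signs, let $A(S)=\Sigma_n$, and let $\ell(w,z)=\frac\gamma2(n-wz)$ for $|w|\le n$. This algorithm is uniformly $\gamma$-stable, and its sampling error is zero. Its stability error is $\gamma\Sigma_n^2/(2n)$, which converges in law to $\gamma G^2/2$. For $c<1$ and large $p$, this limit exceeds $c\gamma p$ with probability greater than $e^{-p}$.
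\end{proof}

For a uniformly $\gamma$-stable algorithm with $0\le\ell\le M$, we can add Hoeffding's inequality for the sampling error. With probability at least $1-2e^{-p}$,
\[
R(A(S))-R_{\mathrm{emp}}(A(S))\le\gamma\big(p+C\sqrt{p\log p}\big)+M\sqrt{\frac p{2n}}.
\]
Each leading coefficient is optimal for its own term in~\eqref{eq:split}. We do not claim that one algorithm attains both at once.

\appendix
\section{Auxiliary proofs}\label{app}

\begin{proof}[\textnormal{\bfseries Proof of Lemma~\ref{lem:grad}}]
Let $g=\sR_\tau f$ and $\Phi(x)=|x|^{q-2}x$. Away from zero, the derivative of $\Phi$ is at least $(q-1)|x|^{q-2}\Id$. Put $g_u=\sE_jg+u\sD_jg$ for $u\in[0,1]$. Since $\Phi(\sE_jg)$ is orthogonal to $\sD_jg$,
\[
(\Phi(g),\sD_jg)\ge(q-1)\int_0^1\E\big[|\sD_jg|^2|g_u|^{q-2}\big]\,du,
\]
where the integrand is zero if $\sD_jg=0$. H\"older's inequality gives
\[
\|\sD_jg\|_q^2\le\E\big[|\sD_jg|^2|g_u|^{q-2}\big]\,\|g_u\|_q^{2-q},
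\]
and $\|g_u\|_q\le\|g\|_q$. Sum over $j$ and use $\tau\cL g=f-g$ to obtain
\[
(q-1)\sum_j\|\sD_jg\|_q^2\le\|g\|_q^{2-q}(\Phi(g),\cL g)\le\frac{\|g\|_q\|f\|_q-\|g\|_q^2}\tau\le\frac{\|f\|_q^2}{4\tau}.
\]
The claim follows because $1/(q-1)=p-1$.
\end{proof}

\begin{proof}[\textnormal{\bfseries Proof of Lemma~\ref{lem:rio}}]
Let $x,d\in L_p$ with $\E[d\mid x]=0$. The function $u\mapsto\|x+ud\|_p^2$ has derivative zero at $u=0$. By H\"older's inequality, its second derivative is at most $2(p-1)\|d\|_p^2$. Hence $\|x+d\|_p^2\le\|x\|_p^2+(p-1)\|d\|_p^2$. Apply this along the Doob martingale of $h_i$, revealing $Z_i$ first. The martingale starts at $\E[h_i\mid Z_i]=0$. Its increment at coordinate $j$ is a conditional expectation of $\sD_jh_i$, and so has $L_p$ norm at most $\|\partial_jh_i\|_p$.
\end{proof}

\end{document}
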